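# Eluder Dimension Bounds Without the Log-Cardinality Factor Against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration bounds for a general function class $\mathcal F$ usually multiply its eluder dimension $d$ by $\log|\mathcal F|$. The second factor can be as large as $d$, so noise turns a linear cost into a quadratic one. We remove this factor for every class with finitely many labels, even when an adversary chooses each input after seeing all earlier noisy observations. In the "knows what it knows" (KWIK) model with $L$ labels and noise margin $\gamma$, we give a deterministic learner that abstains $O(d\gamma^{-2}(\log(2d)\log(dL)+\log(1/\delta)))$ times and, with probability $1-\delta$, never predicts a wrong label. This answers the question of Li, Littman and Walsh on making KWIK learners tolerate noise, for all learners whose abstentions are determined by their inputs. For contextual bandits with any number $A$ of actions, gap $\Delta$, and adaptively chosen contexts and reward means, we obtain regret $O(Ad\log(Ad)\log T/\Delta)$, where $d$ is the eluder dimension of the policy class. This is within $\log(Ad)$ of the worst-case optimum. We also obtain a regret bound nearly linear in $d$ for reinforcement learning with separated model classes.

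## 1 Introduction

The eluder dimension (Russo and Van Roy, 2013) is a standard measure of the difficulty of exploration with function approximation. A learner that sees exact values can store each input that its stored inputs do not determine. It stores at most $d$ inputs and predicts all others correctly.

With noise, the usual approach keeps a confidence set of functions that fit the data. Its squared radius is of order $\log(|\mathcal F|/\delta)$, and its members disagree by $\gamma$ or more on at most
$$
O\left(d\,\gamma^{-2}\log(|\mathcal F|/\delta)\right) \tag{1}
$$
rounds. This product recurs throughout the theory of bandits and reinforcement learning (RL). For parities on $d$ bits, it is quadratic in $d$.

The factor $\log|\mathcal F|$ can sometimes be avoided by repeating queries or by keeping the inputs independent of the noise. Neither is generally possible in a decision process. A user reacts to earlier outcomes, and in a Markov decision process (MDP) the noisy observation *is* the next state. Adaptivity can matter: in linear regression it can increase the pointwise error of least squares by a factor polynomial in the dimension (Lattimore, 2023).

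We show that discrete classes need no polynomial overhead, however the inputs depend on the past.

### 1.1 Our Contribution

**Noise-Tolerant KWIK Learning:** We replace (1) by
$$
O\left(d\,\gamma^{-2}\big(\log(2d)\log(dL)+\log(1/\delta)\big)\right).
$$
The guarantee holds over an infinite horizon, and the learner hides nothing from the adversary. For small $\delta$, it is optimal up to a constant for every class, among learners whose abstentions depend only on the inputs. For classes such as parities and polynomials over finite fields, it is then optimal among all learners.

**Logarithmic Regret with Any Number of Actions:** We obtain regret $O(Ad\log(Ad)\log T/\Delta)$ against an adaptive adversary. The learner needs neither a class of reward functions nor the value of $\Delta$.

**Reinforcement Learning:** For separated model classes, we obtain regret that is nearly linear in $d$ and independent of the number of episodes.

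**Technical Contribution:** We show how to decode noisy labels through a sequence of shrinking error descriptions. We also prove a potential inequality that bounds information gain *relative to the current uncertainty* by the eluder dimension.

## 2 Related Work

Li, Littman and Walsh (2008) introduced KWIK learning and asked for a general scheme that makes a learner for a deterministic class work with noise. Their noisy union algorithm handles finite classes at a cost of order $|\mathcal F|\gamma^{-2}\log(|\mathcal F|/\delta)$. The analysis of Russo and Van Roy (2013) gives (1), which to our knowledge is the best previous general bound in terms of $d$. Similar products appear in model-based RL (Osband and Van Roy, 2014) and in bandits with active queries (Sekhari et al., 2023).

The eluder dimension itself controls the size of a class. Hanneke (2024) studies this relation for concept classes, and Lu et al. (2025, Lemma 2.2) bound a covering number using the values on a longest eluder sequence. We use that argument in Lemma 0. Substituting it into (1) leaves a quadratic bound.

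Mou, Wen and Chen (2020) study the eluder dimension of policy classes with a simulator or deterministic dynamics. Foster et al. (2021) prove a gap-dependent lower bound for adversarial contexts using a variant of this dimension. Their policy-based upper bound requires i.i.d. contexts and multiplies a disagreement coefficient by $A\log|\mathcal F|/\Delta$, where $\mathcal F$ is a class of reward functions.

Related factors have been removed in other settings. Auer (2002) does so for linear bandits by keeping the design independent of the noise. Jin (2026) treats adaptive finite action sets and obtains an intermediate dependence on the dimension. Hanneke and Yang (2015) simulate repeated queries in pool-based active learning. Brakensiek and Guruswami (2025) remove a log-cardinality factor when sparsifying a fixed code. These results leave the following questions.

- Can a learner tolerate noise at a cost nearly linear in $d$ when the inputs react to that noise?
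- Does the eluder dimension of a policy class suffice for nearly optimal logarithmic regret against an adaptive adversary?

We answer both affirmatively for the original, pairwise definition of the dimension.

## 3 Preliminaries

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$. A class $\mathcal F$ consists of functions from a set $\mathcal X$ to $[L]$, where $L\ge2$. Ties are broken by a fixed rule.

### 3.2 KWIK Learning

A target $f^\star\in\mathcal F$ is fixed. In round $t$, an adversary who knows $f^\star$ and the entire history presents $x_t$. The learner predicts a label or abstains. If it abstains, it receives a noisy observation $Y_t$. We write $\mathcal H_t$ for the history just before $Y_t$ is drawn.

A learner has *abstention bound* $Q$ if it abstains at most $Q$ times on every run. It is *$\delta$-correct* if, with probability at least $1-\delta$, every prediction equals $f^\star(x_t)$. It is *input-driven* if its decision to abstain is a function of $x_1,\dots,x_t$. Memorization and Gaussian elimination are examples.

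### 3.3 Eluder Dimension

**Definition 1 (Dependence).** *An input $x$ is dependent on a list of inputs $B$ if any two functions in $\mathcal F$ that agree on $B$ also agree at $x$. Otherwise it is independent of $B$.*

**Definition 2 (Eluder dimension).** *An eluder sequence is a sequence in which each input is independent of its predecessors. The eluder dimension $d$ is the greatest length of such a sequence.*

We assume $1\le d<\infty$. If the labels represent real numbers at least $\gamma$ apart, Definition 1 is the $\epsilon$-dependence of Russo and Van Roy (2013) for any $\epsilon<\gamma$. A variant fixes one function in each pair to be the target and can be smaller (Foster et al., 2021; Li et al., 2022). Our upper bounds use Definition 2.

**Lemma 0.** $|\mathcal F|\le L^d$.

*Proof.* Every input is dependent on a longest eluder sequence. A function is therefore determined by its $d$ values on that sequence. ∎

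## 4 Main Results for KWIK Learning

### 4.1 Assumptions

**Assumption 1.1 (Identifiable Labels).** *The learner knows $\kappa\in(0,1]$ and a score $\psi(x,a,y)\ge0$. Whenever it abstains, $\psi(x_t,f^\star(x_t),Y_t)>0$ almost surely, and*
$$
\mathbb E\left[\frac{\psi(x_t,a,Y_t)}{\psi(x_t,f^\star(x_t),Y_t)}\,\Big|\,\mathcal H_t\right]\le1-\kappa
\qquad\text{for all }a\ne f^\star(x_t).
$$

Lemma 1 in Appendix A verifies this assumption in three models.

1. **Margin noise.** The observation is a label, and the true label is more likely than each other label by at least $\gamma$. The adversary may choose the probabilities. Here $\kappa=\gamma^2/2$.
2. **Separated real values.** Labels represent known values $v(x,a)$ that are at least $\gamma$ apart. They are observed with conditionally 1-sub-Gaussian noise. Here $\kappa=1-e^{-\gamma^2/8}$.
3. **Separated distributions.** Label $a$ produces an observation with known law $P_{x,a}$, and $\sum_y\sqrt{P_{x,a}(y)P_{x,b}(y)}\le1-\kappa$ for $a\ne b$.

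### 4.2 Algorithm Details

The learner stores inputs in *buckets*. Each bucket is an eluder sequence, and each stored input carries a guessed label that is never revised. Buckets are arranged in levels $0,\dots,J$, with $\lambda_j$ buckets at level $j$. Set
$$
J=\lceil\log_2(d+1)\rceil,\qquad k_j=2^{J-j}-1,\qquad \lambda_0=1,
$$
and, for $j\ge1$,
$$
m_j=\frac2\kappa\left(k_{j-1}\ln(dL+1)+\ln\frac{2J}{\delta}\right),
\qquad
\lambda_j=\left\lfloor\frac{2m_j}{k_j+1}\right\rfloor+1 .
$$

Suppose that $x$ is dependent on a bucket. The *extension* of a labeling of that bucket to $x$ is the common value at $x$ of the functions that match the labeling. If no function matches, the extension is $1$.

Guesses at level $j\ge1$ come from a committee of experts. An expert is a bucket of level $j-1$ together with a list of $k_{j-1}$ instructions. Each instruction is blank or is a pair $(i,a)\in[d]\times[L]$, meaning "give position $i$ the label $a$".

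To vote on $x$, an expert applies its instructions to a copy of the bucket's guesses, ignoring unfilled positions, and returns the extension to $x$. Committee $j$ contains all
$$
N_j=\lambda_{j-1}(dL+1)^{k_{j-1}}
$$
such experts, each with initial weight $1$.

**Algorithm 1 (Layered Decoding).** Start with empty buckets. On input $x_t$:

1. If $x_t$ is dependent on every bucket, extend the guesses of each level-$J$ bucket to $x_t$. Predict the most common answer and end the round.
2. Otherwise, abstain. Let $j$ be the lowest level containing a bucket $B$ of which $x_t$ is independent.
3. If $j=0$, guess $1$. Otherwise, guess the label with the largest weighted vote in committee $j$. Append $x_t$ and the guess to $B$.
4. Observe $Y_t$. If $j\ge1$, multiply the weight of each expert in committee $j$ by $\psi(x_t,a,Y_t)$, where $a$ is its vote.

The votes are well defined because $x_t$ is dependent on every bucket below level $j$.

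### 4.3 Abstention Bound

**Theorem 1.1.** *Under Assumption 1.1, Algorithm 1 is input-driven and has abstention bound*
$$
Q=d\left[J+1+\frac8\kappa\left(J\ln(dL+1)+\ln\frac{2J}{\delta}\right)\right].
$$
*With probability at least $1-\delta$, at all times, its answer is correct on every input on which it would predict.*

The proof is in Appendix A. For parities with constant $\gamma$ and $\delta$, the theorem improves (1) from $O(d^2)$ to $O(d\log^2d)$.

A noiseless input-driven learner that never errs must abstain on every element of an eluder sequence. Otherwise, two targets would give it the same history but require different answers. Its abstention bound $B$ is therefore at least $d$. Thus any class with such a learner can be learned under margin noise with $\tilde O(B/\gamma^2)$ abstentions.

### 4.4 Lower Bound

For an eluder sequence $x_1,\dots,x_d$, call $(f_i,g_i)$ a *witness pair* if the two functions agree on $x_1,\dots,x_{i-1}$ and differ at $x_i$.

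**Theorem 1.2.** *Let $\gamma\le1/2$ and $\delta<1/4$. Suppose a learner has abstention bound $Q$ and is $\delta$-correct under all noise with margin $\gamma$. Then*
$$
Q\ge\frac{d}{3\gamma^2}\ln\frac1{4\delta}
$$
*if either (a) the learner is input-driven, or (b) some longest eluder sequence has witness pairs with $f_1=\dots=f_d$.*

The proof is in Appendix B. Condition (b) holds whenever the labels form a group and $\mathcal F$ is a subgroup under pointwise multiplication: replace $(f_i,g_i)$ by $(1,f_i^{-1}g_i)$. The two theorems match up to a constant when $\log(1/\delta)\ge\log(2d)\log(dL)$ and $\delta\le1/8$.

### 4.5 Mechanism Behind the Improvement

Suppose a level contains $m$ wrong guesses in $\lambda$ buckets. Most buckets contain only $O(m/\lambda)$ errors. Correcting any one of them determines the target on every input that passes this level. On those inputs, the target therefore has a description of length about $(m/\lambda)\log(dL)$.

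The next committee only has to learn this shorter description. With $\lambda$ of order $\log(dL)/\kappa$, the description length halves at each level. After $J$ levels, most buckets have no errors. Each step uses only counting and a martingale inequality, so the inputs may depend on the noise.

## 5 Main Results for Contextual Bandits

### 5.1 Assumptions

The learner knows a policy class $\Pi\subseteq[A]^{\mathcal X}$ of eluder dimension $d$, where $A\ge2$, and a horizon $T\ge2$. In round $t$, the environment chooses a context $x_t$ and mean rewards $\mu_t\in[0,1]^A$. Both may depend on the entire past and on its own randomness. The learner sees $x_t$, plays $a_t$, and receives a reward in $[0,1]$ with conditional mean $\mu_t(a_t)$.

**Assumption 2.1 (Policy Realizability).** *For a fixed $\pi^\star\in\Pi$, the action $\pi^\star(x_t)$ maximizes $\mu_t$ in every round.*

**Assumption 2.2 (Gap).** *For some $\Delta>0$, we have $\mu_t(\pi^\star(x_t))-\mu_t(a)\ge\Delta$ for every $t$ and every $a\ne\pi^\star(x_t)$.*

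The regret is $\operatorname{Reg}(T)=\sum_{t\le T}[\mu_t(\pi^\star(x_t))-\mu_t(a_t)]$.

### 5.2 Algorithm Details

Replace each context by its type $(\pi(x))_{\pi\in\Pi}$. There are finitely many types by Lemma 0. Replace each reward $r$ by a Bernoulli variable with mean $r$.

An *$n$-strategy* maps this reduced history to one of two kinds of move. It plays a specified action, or it *explores* by tossing a fair coin between two distinct specified actions. It stops after $n$ explorations or $T$ rounds.

There are finitely many deterministic maps of this kind. Let $\mathsf S_n$ be a mixture of them that minimizes the worst-case expected regret until stopping, over environments satisfying Assumption 2.1.

**Algorithm 2.** For $i=0,1,2,\dots$, run a fresh copy of $\mathsf S_{4^i}$ until it stops. End after $T$ rounds in total.

**Computation.** The mixtures $\mathsf S_n$ are defined by zero-sum games, and the committees of Algorithm 1 are exponentially large. Our claims concern sample complexity only.

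### 5.3 Regret Bound

Define
$$
\Gamma=e^2\big(e+d\ln(Ad)\big)\lceil\ln T\rceil .
$$

**Theorem 2.** *Under Assumption 2.1, Algorithm 2 satisfies $\mathbb E\operatorname{Reg}(T)\le12\sqrt{A\Gamma T}$. If Assumption 2.2 also holds, then*
$$
\mathbb E\operatorname{Reg}(T)\le\frac{384A\Gamma}{\Delta}
=O\left(\frac{Ad\log(Ad)\log T}{\Delta}\right).
$$

The proof is in Appendix C.

**Remark.** The class of all policies on $d$ contexts contains $d$ independent $A$-armed bandits. Fix $\Delta\le1/4$. By Lai and Robbins (1985), any learner with subpolynomial regret on all such instances has regret $\Omega(Ad\log T/\Delta)$ on some instance with gap $\Delta$, as $T\to\infty$. Theorem 2 matches this up to $\log(Ad)$.

## 6 Main Results for MDP

### 6.1 Assumptions

Consider an episodic MDP with horizon $H$, countably many states, finitely many actions, and known rewards in $[0,1]$. Initial states may be chosen adaptively. The transition model $P^\star$ belongs to a known class $\mathcal P$. Regret is the sum, over episodes, of the optimal value minus the value of the policy played.

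**Assumption 3.1 (Separated Models).** *At each triple $x=(h,s,a)$, the class $\mathcal P$ gives at most $L$ distinct next-state laws. Any two distinct laws $P,P'$ at that triple satisfy $\sum_{s'}\sqrt{P(s')P'(s')}\le1-\kappa$.*

Numbering the laws at each triple makes $\mathcal P$ a class with labels in $[L]$. Let $d$ be its eluder dimension.

### 6.2 Algorithm Details

We use the R-max reduction (Brafman and Tennenholtz, 2002; Li, Littman and Walsh, 2008). Call a triple *unknown* if Algorithm 1 would abstain on it.

**Algorithm 3.** In each episode:

1. Build a model that uses the predicted law at each known triple. At an unknown triple $(h,s,a)$, it terminates with reward $H-h+1$.
2. Follow an optimal policy for this model.
3. At the first unknown triple, if any, give that triple and the observed next state to Algorithm 1. Finish the episode arbitrarily.

### 6.3 Regret Bound

**Theorem 3.** *Under Assumption 3.1, with probability at least $1-2\delta$, the total regret of Algorithm 3 over any number of episodes is at most*
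$$
2H\left(Q+\ln\frac1\delta\right)
=O\left(\frac{Hd}{\kappa}\Big(\log(2d)\log(dL)+\log\frac1\delta\Big)\right).
$$

The proof is in Appendix D. Using a confidence set in the same reduction gives $O(Hd\kappa^{-1}\log(|\mathcal P|/\delta))$, where $\log|\mathcal P|$ can equal $d\log L$.

## 7 Conclusion

For discrete classes, the eluder dimension controls the cost of exploration without a log-cardinality factor, even against a fully adaptive adversary. Two questions remain. Our bounds leave a logarithmic gap in some regimes. We also do not show that the smaller, target-centered eluder dimension suffices against an adaptive adversary. That would extend our answer to the question of Li, Littman and Walsh from input-driven learners to all noiseless learners.

## Appendix A. KWIK Abstention Bound Analysis

### A.1 Main Proof Sketch

Call a level-$j$ bucket *good* if it receives at most $k_j$ wrong guesses during the entire run. We show by induction that more than half the buckets at each level are good. Each good bucket supplies the next committee with an expert that is always right, and Lemma 2 then bounds that committee's errors.

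Weighted voting is due to Littlestone and Warmuth (1994). Experts indexed by corrections, and mistake bounds under label noise, appear in Ben-David, Pál and Shalev-Shwartz (2009). Greedy placement into disjoint eluder sequences appears in the analysis of Russo and Van Roy (2013).

### A.2 Detailed Proof

**Lemma 1.** *The three models in Section 4.1 satisfy Assumption 1.1 with the stated values of $\kappa$.*

*Proof.* Let $a^\star$ be the true label and let $a\ne a^\star$.

For margin noise, take $\psi(x,a,y)=1+\gamma\mathbf 1[a=y]$. Let $p$ be the conditional probability that $Y_t=a$, so $p\le(1-\gamma)/2$. The expected ratio is at most
$$
1+\gamma p-\frac{\gamma(p+\gamma)}{1+\gamma}
=1-\frac{\gamma^2(1-p)}{1+\gamma}\le1-\frac{\gamma^2}{2}.
$$

For real values, take $\psi(x,a,y)=\exp(-(y-v(x,a))^2/4)$. Write $u=v(x,a)-v(x,a^\star)$ and let $\eta$ be the noise. The ratio is $\exp(u\eta/2-u^2/4)$, whose conditional mean is at most $\exp(-u^2/8)$.

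For distributions, take $\psi(x,a,y)=\sqrt{P_{x,a}(y)}$. The expected ratio is $\sum_y\sqrt{P_{x,a}(y)P_{x,a^\star}(y)}\le1-\kappa$.

In the last two models, labels not used at $x$ receive score zero. ∎

**Lemma 2.** *Fix $j\in[J]$. With probability at least $1-\delta/J$, the following implication holds. If at least $\lambda_{j-1}/2$ experts in committee $j$ always vote correctly, then level $j$ receives at most $m_j$ wrong guesses.*

*Proof.* Let $\mathcal T_t$ be the set of rounds up to $t$ in which committee $j$ votes. Let $n_t$ count its wrong guesses in those rounds. Writing $E_s$ for the vote of expert $E$ in round $s$, define
$$
Z_t=\sum_E\ \prod_{s\in\mathcal T_t}
\frac{\psi(x_s,E_s,Y_s)}{\psi(x_s,f^\star(x_s),Y_s)},\qquad Z_0=N_j .
$$
The summands are proportional to the experts' weights. In a voting round, the summand of a correct expert is unchanged. That of an incorrect expert is multiplied by a factor with conditional mean at most $1-\kappa$.

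The guess is made before $Y_t$ is drawn. If it is wrong, incorrect experts hold at least half the weight, so
$$
\mathbb E[Z_t\mid\mathcal H_t]\le(1-\kappa/2)Z_{t-1}.
$$
In every other round, $\mathbb E[Z_t\mid\mathcal H_t]\le Z_{t-1}$. Hence $Z_t(1-\kappa/2)^{-n_t}$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-\delta/J$,
$$
Z_t\,e^{\kappa n_t/2}\le N_jJ/\delta\qquad\text{for all }t .
$$

This event does not refer to any particular expert, so the correct experts may be identified in hindsight. Each of them contributes exactly $1$ to $Z_t$. Under the hypothesis of the implication, $Z_t\ge\lambda_{j-1}/2$, and therefore
$$
e^{\kappa n_t/2}\le2J(dL+1)^{k_{j-1}}/\delta .
$$
This is the inequality $n_t\le m_j$. ∎

*Proof of Theorem 1.1.* Placement in buckets depends only on the inputs. Each abstention adds one input to one bucket, and a bucket holds at most $d$ inputs. Since $k_{j-1}<2(k_j+1)$,
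$$
\lambda_j\le1+\frac8\kappa\ln(dL+1)+\frac4\kappa2^{j-J}\ln\frac{2J}\delta
\qquad(j\ge1).
$$
Summing gives $d\sum_{j=0}^J\lambda_j\le Q$.

With probability at least $1-\delta$, the implication in Lemma 2 holds for all $j$. We work on this event. The level-0 bucket is good because $k_0\ge d$.

Suppose more than half the buckets at level $j-1$ are good. For each of them, consider an expert whose instructions correct exactly the wrong guesses that the bucket ever receives. At every time, this expert labels the current contents of its bucket according to $f^\star$. It votes only on inputs dependent on those contents, so it is always correct.

Level $j$ therefore receives at most $m_j$ wrong guesses. The number of its buckets that are not good is at most $m_j/(k_j+1)<\lambda_j/2$. This completes the induction.

Finally, $k_J=0$, so more than half the level-$J$ buckets carry only true labels at all times. Their extensions equal $f^\star(x)$ at every input $x$ on which the learner would predict. ∎

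## Appendix B. Lower Bound

*Proof of Theorem 1.2.* Take a longest eluder sequence $x_1,\dots,x_d$ with witness pairs $(f_i,g_i)$. In case (b), choose these to have a common first function. Present $x_1$ until the learner predicts, then $x_2$ until it predicts, and so on. Let $n_i$ be the number of abstentions on $x_i$.

If the true label at $x_i$ is one of $f_i(x_i)$ and $g_i(x_i)$, report it with probability $(1+\gamma)/2$ and report the other one otherwise. If it is neither, report it exactly. This noise has margin at least $\gamma$.

Let $P$ and $P'$ be the laws of the transcript through the prediction on $x_i$, under targets $f_i$ and $g_i$ respectively. The observation laws agree at all earlier inputs. The chain rule gives
$$
\mathrm{KL}(P\|P')=\mathbb E_{f_i}[n_i]\;\gamma\ln\frac{1+\gamma}{1-\gamma}
\le3\gamma^2\,\mathbb E_{f_i}[n_i].
$$

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. Let $E$ be the event that the prediction differs from $f_i(x_i)$. The left side is at most $2\delta$, so
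$$
\mathbb E_{f_i}[n_i]\ge\frac1{3\gamma^2}\ln\frac1{4\delta}.
$$
In case (a), the numbers $n_i$ do not depend on the target or the observations. In case (b), all the expectations are under the same target. In either case, summing over $i$ proves the claim. ∎

## Appendix C. Bandit Regret Bound Analysis

### C.1 Main Proof Sketch

We first let the environment be drawn from a known prior. Lemma 4 bounds the squared regret of a round by its information gain divided by its current uncertainty. Lemma 3 bounds the sum of these ratios by $\Gamma$. Lemma 5 removes the prior.

Comparing regret with information follows Russo and Van Roy (2016), and the use of minimax duality follows Bubeck et al. (2015). The new step is Lemma 3. Dividing by the uncertainty lets us account for rounds in which the optimal action is already almost certain.

### C.2 Detailed Lemma Proof

Let $\pi^\star$ be a random element of $\Pi$, and let $\mathcal H_1\subseteq\mathcal H_1^+\subseteq\mathcal H_2\subseteq\cdots$ be a filtration. Suppose $x_t$ and a reference action $g_t$ are $\mathcal H_t$-measurable. Let $p_t(c)$ and $p_t^+(c)$ be the probabilities that $\pi^\star(x_t)=c$, given $\mathcal H_t$ and $\mathcal H_t^+$ respectively. Define
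$$
q_t=1-p_t(g_t),\qquad
I_t=\sum_{c\ne g_t}\mathbb E\left[\Big(\sqrt{p_t^+(c)}-\sqrt{p_t(c)}\Big)^2\,\Big|\,\mathcal H_t\right].
$$

**Lemma 3.** *For every such process,*
$$
\mathbb E\sum_{t\le T:\ q_t>1/T}\frac{I_t}{q_t}\le\Gamma .
$$

*Proof.* Fix an integer $l$ with $0\le l<\lceil\ln T\rceil$ and set $\epsilon=e^{1-l}$. Call a round *relevant* if $\epsilon/e^2<q_t\le\epsilon/e$. Every round in the sum is relevant for one value of $l$.

**A truncated entropy.** For $u\ge0$, let
$$
\phi(u)=\inf_{0<w\le\epsilon}\left[w+u\ln\frac\epsilon w\right]
=\begin{cases}u+u\ln(\epsilon/u),&u\le\epsilon,\\ \epsilon,&u\ge\epsilon,\end{cases}
$$
with $\phi(0)=0$. This function is concave and satisfies $\min(u,\epsilon)\le\phi(u)\le\epsilon$. We claim that, for $0<u\le\epsilon/e$ and $v\ge0$,
$$
\phi(u)+(v-u)\ln(\epsilon/u)-\phi(v)\ge(\sqrt v-\sqrt u)^2. \tag{2}
$$
For $v\le\epsilon$, the left side is $u-v+v\ln(v/u)$, and (2) follows from $v\ln(v/u)\ge2v-2\sqrt{uv}$. For $v\ge\epsilon$, the left side has derivative $\ln(\epsilon/u)\ge1$ in $v$, while the right side has derivative at most $1$. This proves the claim.

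Maintain a list $B$, initially empty. In each relevant round, append $x_t$ if it is independent of $B$. Then $|B|\le d$. The values on $B$ partition $\Pi$ into cells. If $u_S$ is the current posterior mass of cell $S$, define
$$
\Phi=(1+1/d)^{d-|B|}\sum_S\phi(u_S).
$$
Initially $\Phi\le e\epsilon$. While $B$ is fixed, posterior masses are martingales. By concavity, no new information increases $\Phi$ in expectation, including information revealed by a context.

**Cost of an insertion.** Appending $x_t$ splits a cell of mass $u>0$ into pieces of masses $u_c$, one for each action $c$. Let $w=\min(u,\epsilon)$. In the infimum defining $\phi$, use $w$ for the piece with $c=g_t$, and use $w/(Ad)$ for the others. This gives
$$
\sum_c\phi(u_c)\le\phi(u)+\frac wd+(u-u_{g_t})\ln(Ad)
\le\Big(1+\frac1d\Big)\phi(u)+(u-u_{g_t})\ln(Ad).
$$
The quantities $u-u_{g_t}$ sum to $q_t$ over cells. The prefactor in $\Phi$ is at most $e$ and is divided by $1+1/d$ at the insertion. Thus $\Phi$ increases by at most $e\,q_t\ln(Ad)\le\epsilon\ln(Ad)$.

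**Gain from an observation.** In a relevant round, after the possible insertion, all policies in a cell take the same action at $x_t$. A cell whose action differs from $g_t$ has mass at most $q_t\le\epsilon/e$.

Let $u_S^+$ be the mass of $S$ given $\mathcal H_t^+$. Cells of mass zero remain so. Apply (2) to the other cells whose action differs from $g_t$, and apply concavity to the rest. The linear terms have mean zero, and the prefactor is at least $1$. The conditional expected decrease in $\Phi$ is therefore at least
$$
\sum_{c\ne g_t}\mathbb E\left[\sum_{S\text{ with action }c}\Big(\sqrt{u_S^+}-\sqrt{u_S}\Big)^2\,\Big|\,\mathcal H_t\right]\ge I_t .
$$
The last step is the reverse triangle inequality for the vectors $(\sqrt{u_S^+})_S$ and $(\sqrt{u_S})_S$.

There are at most $d$ insertions, and $\Phi\ge0$. Hence
$$
\mathbb E\sum_{t\text{ relevant}}I_t\le\epsilon\big(e+d\ln(Ad)\big).
$$
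Use $q_t>\epsilon/e^2$ and sum over $l$. ∎

Now draw the environment from a finitely supported prior on environments satisfying Assumption 2.1. Let $\mathcal H_t$ be the reduced history including the type of $x_t$. Let $\mathcal H_t^+$ also include the move, action and binary reward of round $t$. Choose $g_t$ to maximize $\mathbb E[\mu_t(a)\mid\mathcal H_t]$.

Consider the following rule. If $q_t\le1/T$, play $g_t$. Otherwise, draw $c\ne g_t$ with probability $p_t(c)/q_t$ and explore between $g_t$ and $c$.

**Lemma 4.** *The conditional expected regret of this rule is at most $1/T$ when it does not explore, and at most $\sqrt{2AI_t/q_t}$ when it does.*

*Proof.* Playing $g_t$ has expected regret at most $q_t$, which proves the first claim.

For the second, drop the index $t$. All sums below range over $c\ne g$ with $p(c)>0$. Put
$$
m(a)=\mathbb E[\mu(a)\mid\mathcal H],\qquad
m_c(a)=\mathbb E[\mu(a)\mid\mathcal H,\ \pi^\star(x)=c].
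$$
Write $z_c(a)=m_c(a)-m(a)$ and $\omega_c=p(c)/q$. The conditional expected regret is
$$
R=\sum_c\omega_c\Big[q\big(m_c(c)-m_c(g)\big)+\tfrac12\big(m(g)-m(c)\big)\Big].
$$
Both differences are nonnegative. Replacing their coefficients by $1$ gives
$$
0\le R\le\sum_c\omega_cz_c(c)-\sum_c\omega_cz_c(g).
$$
Treat the last sum as a single term, so that there are at most $A$ terms. Cauchy–Schwarz and Jensen's inequality give
$$
R^2\le A\left[\sum_c\omega_c^2z_c(c)^2+\sum_c\omega_cz_c(g)^2\right]. \tag{3}
$$

The action distribution is $\nu(g)=1/2$ and $\nu(c)=\omega_c/2$. Given $\mathcal H$, the action is independent of the environment's hidden choices. Let $P(r\mid a)$ and $P(r\mid a,c)$ be the Bernoulli laws with means $m(a)$ and $m_c(a)$. Bayes' rule gives
$$
I=\sum_cp(c)\sum_a\nu(a)\sum_{r\in\{0,1\}}
\Big(\sqrt{P(r\mid a,c)}-\sqrt{P(r\mid a)}\Big)^2 .
$$
By Cauchy–Schwarz, the innermost sum is at least the squared total variation distance, which is $z_c(a)^2$. Keeping only $a=c$ and $a=g$ shows that $I$ is at least $q/2$ times the bracket in (3). Hence $R^2\le2AI/q$. ∎

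**Lemma 5.** *Let $X=2\sqrt{2A\Gamma}$. In every environment satisfying Assumption 2.1, the expected regret of $\mathsf S_n$ until stopping is at most $X\sqrt n$.*

*Proof.* Fix a finitely supported prior. Stop the rule above after $n$ explorations or $T$ rounds. This is a mixture of $n$-strategies. By Lemmas 3 and 4 and Cauchy–Schwarz, its Bayesian regret is at most
$$
1+\sqrt{2An\Gamma}\le X\sqrt n .
$$

For any finite collection of environments, von Neumann's minimax theorem now gives one mixture whose expected regret is at most $X\sqrt n$ in each of them. For each environment, the mixtures meeting this bound form a closed subset of a finite-dimensional simplex. These subsets have the finite intersection property. By compactness, some mixture meets the bound in all environments.

The worst-case expected regret is a supremum of linear functions on this simplex, so it attains its minimum. Thus $\mathsf S_n$ exists and meets the same bound. ∎

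*Proof of Theorem 2.* Condition on the history at the start of stage $i$. The remaining environment satisfies Assumption 2.1 and can be padded to $T$ rounds with rounds in which all means are equal. By Lemma 5, the stage has conditional expected regret at most $X2^i$.

A stage $i\ge1$ can start only if $4^{i-1}\le T$. Summing over stages gives regret at most $4X\sqrt T\le12\sqrt{A\Gamma T}$.

Under Assumption 2.2, each exploration has conditional expected regret at least $\Delta/2$, because one of its two actions is suboptimal. Stage $i$ therefore makes at most $2X2^i/\Delta$ explorations in conditional expectation. By Markov's inequality, it uses its full budget of $4^i$ with conditional probability at most $2X/(\Delta2^i)$.

Let $i_0$ be the least integer with $2^{i_0}\ge8X/\Delta$. A stage $i>i_0$ starts with probability at most $4^{-(i-i_0)}$. Consequently,
$$
\mathbb E\operatorname{Reg}(T)
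\le\sum_{i=0}^{i_0}X2^i+\sum_{i>i_0}X2^i4^{-(i-i_0)}
\le3X2^{i_0}\le\frac{48X^2}{\Delta}=\frac{384A\Gamma}{\Delta}.\qquad∎
$$

## Appendix D. MDP Regret Analysis

*Proof of Theorem 3.* Whether a triple is passed to Algorithm 1 is decided before its next state is drawn. The observations therefore satisfy the third model in Section 4.1. By Theorem 1.1, with probability at least $1-\delta$, the predicted law is correct at every known triple in every episode.

On this event, backward induction shows that the optimal value of the planning model is at least the true optimal value. Let $X_t$ indicate that episode $t$ reaches an unknown triple, and let $p_t$ be its conditional mean at the start of the episode. The true process and the planning model agree until such a triple is reached. After that, the return in the planning model exceeds the true return by at most $H$. The regret of episode $t$ is therefore at most $Hp_t$.

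On every run, $\sum_tX_t\le Q$. The conditional mean of $e^{-X_t}$ is $1-(1-e^{-1})p_t\le e^{-p_t/2}$. Thus $\exp\big(\sum_{s\le t}(p_s/2-X_s)\big)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$,
$$
\sum_tp_t\le2\left(Q+\ln\frac1\delta\right).
$$
A union bound over the two events completes the proof. ∎
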